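# Exhaustive Search Is Nearly Optimal for Identifying One-State Transducers if LWE Is Exponentially Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identification from positive data of transducers that have one state and $k$ transitions, each writing one or two bits. They satisfy all but one of the conditions defining strict prefix deterministic finite state transducers. We prove that such a transducer can evaluate any Boolean function of a sum of $N$ hidden bits, on an input of length $2^{O(\log^5 N)}$, so that its entire output depends only on the result. Hence the class is not identifiable in the sense of Yokomori even in quasi-polynomial time, with arbitrary efficiently evaluable functions as conjectures, unless learning with errors (LWE) has circuits of quasi-polynomial size. If LWE needs circuits of exponential size, then prediction on examples of length $2^{O(\log^5 k)}$ costs $2^{\Omega(k/\log k)}$, while exhaustive search costs $2^{O(k)}$.

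## 1 Introduction

Yokomori's criterion for efficient identification from positive data [18] bounds both the time for updating a conjecture and the number of prediction errors. Wakatsuki and Tomita [17] showed that *strict prefix deterministic finite state transducers* (*SPDFST*'s) meet it. Efficient algorithms are also known for subsequential functions [15], input strictly local functions [4], and transducers with a given state graph [11]. Those algorithms are guaranteed to succeed once the data contain a suitable sample, and their guarantees say nothing about the errors made before then.

An input-output pair hides two things: the states that were visited, and the places where the output should be cut. Hidden states are known to make prediction cryptographically hard [5, 13]. For hidden cuts, the closest published results that we know are the NP-completeness of finding a morphism that maps one word to another [7] and of guessing a prefix code [8]. These do not exclude an efficient learner whose conjectures have some other form.

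In this paper we isolate the second difficulty. We take transducers with a single state and drop the requirement of [17] that different transitions begin their outputs with different symbols. If all outputs have the same length, identification is trivial. We show that allowing the two lengths 1 and 2 has the following consequences.

- If LWE has no circuits of quasi-polynomial size, then identification in quasi-polynomial time is impossible. If LWE needs exponential size, then on examples of quasi-polynomial length exhaustive search is optimal up to a logarithmic factor in the exponent (Theorem 2).
- With no assumption, a quasi-polynomial predictor for these transducers would give non-uniform quasi-polynomial predictors for every concept class whose evaluation function is in $\mathrm{ACC}^0$, including DNF formulas (Theorem 3).
- With no assumption, learning $k$ transitions by statistical queries on examples of quasi-polynomial length has complexity $2^{\Omega(k)}$ (Theorem 4).

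All three follow from a statement about words. Concatenation alone can compute every symmetric Boolean function, in quasi-polynomial length, leaving no trace of anything but the value (Theorem 1).

An early instance of this effect is due to Karhumäki and Plandowski [12], whose word equations detect a conjunction of three switches. Our proof borrows a quadratic residue construction from Green and Ruzsa [9]. It also uses the pigeonhole argument familiar from the Prouhet–Tarry–Escott problem, which Dudík and Schulman [6] combined with repeated substitution in their work on subsequences. Turning a decryption function into a hard learning problem is the method of Kearns and Valiant [13], applied to Regev's cryptosystem [16] by Klivans and Sherstov [14].

## 2 Basic Definitions and Notation

We write $[R]=\{0,\dots,R-1\}$ and $U=\{0,1,00,01,10,11\}$. Logarithms have base 2. A function of $n$ is *quasi-polynomial* if it is at most $2^{(\log n)^{O(1)}}$.

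A morphism $h:\Sigma^*\to\{0,1\}^*$ is identified with the transducer that has one state $q_0$, both initial and final, and the transitions $(q_0,a,h(a),q_0)$ for $a\in\Sigma$. Its positive examples are the pairs $(x,h(x))$. Let $\mathcal M_k$ consist of the morphisms on a fixed $k$-letter alphabet with $h(a)\in U$ for every letter $a$, and let $\mathcal M=\bigcup_k\mathcal M_k$. These transducers satisfy conditions (1), (2) and (4) of [17, Definition 1]. Only condition (3), on first output symbols, is missing.

A *conjecture* is any description of a partial function that can be evaluated in time polynomial in the lengths of the description and the argument. Some restriction of this kind is needed, since a conjecture accepting all pairs never errs on positive data. An *implicit error* occurs when the current conjecture does not map the next input to its output.

An algorithm that identifies $\mathcal M$ in the limit does so *in polynomial time in the sense of Yokomori* if two bounds hold at every stage. Its update time is polynomial in $k$ and the total length of the examples so far. Its number of implicit errors is polynomial in $k$ and their maximum length. Replacing both polynomials by quasi-polynomials defines *quasi-polynomial time identification*.

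Our lower bounds hold for an easier task. A *$(k,\ell)$-predictor* is a randomized Boolean circuit that receives some examples $(x_i,h(x_i))$ and one further input $x$. For every $h\in\mathcal M_k$ and every distribution on inputs of length at most $\ell$, it must output $h(x)$ with probability at least $3/4$ when all these inputs are drawn independently from the distribution.

Let $t(k,\ell)$ be the least size of such a circuit. We use padded encodings, so that $t$ is nondecreasing in both arguments. Searching the $6^k$ morphisms for one consistent with $O(k)$ examples gives
$$t(k,\ell)\le 2^{O(k)}\ell^{O(1)}. \tag{1}$$

The following conversion is standard.

**Lemma 1.** *Suppose that an algorithm makes at most $E$ implicit errors on any target in $\mathcal M_k$ while the inputs have length at most $\ell$, where $E$ is a power of two. Suppose that reading up to $4E$ such examples and evaluating the resulting conjecture takes time at most $T$. Then $t(k,\ell)\le (ETk\ell)^{O(1)}$. In particular, if $\mathcal M$ is quasi-polynomial time identifiable, then $t(k,\ell)$ is quasi-polynomial in $k\ell$.*

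*Proof.* Choose $i$ uniformly from $\{1,\dots,4E\}$, give the algorithm $i-1$ examples, and evaluate its conjecture on $x$. The failure probability is the expected number of implicit errors on $4E$ independent examples, divided by $4E$. It is therefore at most $1/4$. Now convert this procedure into a circuit. ∎

## 3 The Computing Power of One-State Transducers

**Definition 1.** A *word program* in the Boolean variables $z_1,\dots,z_N$ is a finite sequence of instructions $(i,u_0,u_1)$ with $1\le i\le N$ and $u_0,u_1\in U$. Its *value* at $z$ is obtained by replacing each instruction by $u_{z_i}$ and concatenating.

We want a short program that takes only two values and chooses between them by a prescribed function of $z_1+\dots+z_N$. We split the variables into a polylogarithmic number of groups and regard the group sums as coordinates. The main step computes any function of all these coordinates from functions that each ignore one coordinate. It does so by placing the outputs of the latter at positions that depend affinely on the coordinates.

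### 3.1 Schedules

A *box* $D$ is a product of finite intervals of integers. A set $C\subseteq D$ is a *cylinder* if membership in $C$ is independent of some coordinate. Affine functions always have integer coefficients.

**Definition 2.** A *schedule* on $D$ is a finite sequence of *events* $(\lambda_i,C_i)$, with $\lambda_i$ affine and $C_i$ a cylinder, such that each *gap* $g=\lambda_{i+1}-\lambda_i-1$ satisfies
$$0\le \max_D g\le 2\min_D g. \tag{2}$$
Its *output* at $v\in D$ is the set $\{\lambda_i(v): v\in C_i\}$. It has *radius at most* $\rho$, where $\rho$ is a positive integer, if $|\lambda_i|\le\rho$ on all of $D$ for every $i$.

The output will become the set of positions of 1's in a word. Condition (2) keeps the events in order and allows each gap to be written with instructions of lengths 1 and 2.

**Lemma 2.** *Let $P_j$, for finitely many integers $j$, be schedules on $D$ with radius at most $\rho$ and outputs $O_j$. Let $\mu$ be affine. Then there is a schedule with output*
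$$\bigcup_j\bigl(O_j(v)+7\rho\,(j-\mu(v))\bigr)$$
*and radius at most $\rho+7\rho\max_{j,v}|j-\mu(v)|$.*

*Proof.* Add $7\rho(j-\mu)$ to every affine function of $P_j$, and list the schedules by increasing $j$. The gaps inside each $P_j$ do not change. A new gap takes its values in $[M-2\rho-1,\,M+2\rho-1]$ for some $M\ge7\rho$, so it satisfies (2). ∎

One case of Lemma 2 occurs often. Suppose that $\mu(v)=v_i$, that $j$ runs over the values of $v_i$, and that $P_j$ has empty output outside the slice $v_i=j$. Then the new output is $O_{v_i}(v)$. We call this *branching on coordinate $i$*. If $v_i$ takes at most $2R$ values, the new radius is at most $15R\rho$.

Let $D_{R,d}=\{-R+1,\dots,R-1\}^d$. A *rod* is a subset of $D_{R,d}$ obtained by fixing all coordinates except one, called its *direction*. A coordinate *splits* a family of rods if it is constant on each rod but does not have the same value on all of them. A family is *separable* if every subfamily of at least two rods is split by some coordinate. Distinct parallel rods always form a separable family.

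**Lemma 3.** *Assign to each rod $C$ of a separable family an affine function $\lambda_C$ with $|\lambda_C|\le\rho$ on $D_{R,d}$. Then there is a schedule of radius at most $(15R)^d\rho$ whose output is $\{\lambda_C(v)\}$ for $v\in C$, and is empty outside the rods.*

*Proof.* For at most one rod, use at most one event. Otherwise choose a splitting coordinate, treat the rods in each slice recursively, and branch on that coordinate. A coordinate cannot split again inside one of its own slices, so the recursion has depth at most $d$. ∎

### 3.2 Two Schedules That Differ at One Point

We first find two families of lines that cover the same points, with multiplicity, in every column but one. In that column, all the lines pass through different points. The quadratic slopes are taken from [9].

**Lemma 4.** *For $R\ge4$ there are an integer $Q$ with $\log Q=O(\log R\log\log R)$ and disjoint nonempty sets $X_0,X_1\subseteq[Q]$ with the following property. Put*
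$$\theta_a(j)=a+j\,(a^2\bmod Q).$$
*For every integer $j$ with $0<|j|<R$, the multisets $\{\theta_a(j):a\in X_0\}$ and $\{\theta_a(j):a\in X_1\}$ are equal.*

*Proof.* Let $Q$ be the product of the first $r$ odd primes, so that $\log Q=O(r\log r)$. Fix $j$ with $0<|j|<R$. For an odd prime $p\nmid j$, the polynomial $a+ja^2$ takes $(p+1)/2\le 2p/3$ values modulo $p$. At most $\log R$ primes divide $j$. Hence the numbers $\theta_a(j)$, $a\in[Q]$, occupy at most
$$Q(2/3)^{r-\log R}\le RQ(2/3)^r$$
residue classes modulo $Q$. They lie among $RQ$ consecutive integers, so they take at most $R^2Q(2/3)^r$ values.

For $X\subseteq[Q]$, record the multiplicity of each value in $\{\theta_a(j):a\in X\}$, for all these $j$. The number of possible records is at most
$$(Q+1)^{2R^3Q(2/3)^r}.$$
This is less than $2^Q$ if $r=\lceil c\log R\rceil$ with a sufficiently large constant $c$. Take two different sets with the same record and delete their common elements. The remaining sets have equal size, so both are nonempty. ∎

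These lines cross, so they cannot be used directly as successive events. The next proof gives each line its own part of a higher-dimensional box, and joins lines that meet by a path through the additional coordinates.

**Lemma 5.** *For $R\ge4$ there is $d_0(R)=O(\log R\log\log R)$ such that, for every $d\ge d_0(R)$, there are schedules $P_0,P_1$ on $D_{R,d}$ of radius $R^{O(d)}$ whose outputs are equal at every $v\ne0$, and are different and nonempty at $v=0$.*

*Proof.* Take $Q,X_0,X_1$ from Lemma 4. Let $w$ be the least odd integer with $2^w\ge Q$, and put $d_0(R)=4w+5$. Name five coordinates $\tau,\varphi_0,\varphi_1,\gamma,\gamma'$, and choose two further disjoint sets $I_0,I_1$ of $2w$ coordinates each.

The *pattern* of a point is the set of coordinates other than $\tau$ at which it is nonzero. For $\epsilon\in\{0,1\}$, assign distinct $w$-element subsets $B_a\subseteq I_\epsilon$ to the elements $a\in X_\epsilon$. This is possible because $\binom{2w}{w}\ge Q$. Define the patterns
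$$S_a=\{\varphi_1\}\cup B_a\quad(a\in X_1),\qquad S_b=\{\varphi_0,\gamma,\gamma'\}\cup B_b\quad(b\in X_0).$$

*Paths.* An edge joins two patterns that differ in one coordinate, its direction. For $a\in X_1$ and $b\in X_0$, define three paths. Sets are added or removed one element at a time.

- From $S_a$ to $S_b$: remove $\varphi_1$, add $B_b$, add $\gamma$, add $\gamma'$, remove $B_a$, add $\varphi_0$.
- From $S_a$ to $\emptyset$: remove $\varphi_1$, remove $B_a$.
- From $\emptyset$ to $S_b$: add $\gamma$, add $\gamma'$, add $B_b$, add $\varphi_0$.

Their lengths $2w+4$, $w+1$ and $w+3$ are even, and no path uses a direction twice. Number the edges of each path from 0, and call an edge an *$\epsilon$-edge* if its number is $\epsilon$ modulo 2. The 0-edges cover all vertices of the path except the last. The 1-edges cover all except the first.

For integers $|j|<R$ and $|p|<RQ$, define a set of paths $\mathcal P(j,p)$.

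- If $j\ne0$, use Lemma 4 to match the elements $a\in X_1$ with $\theta_a(j)=p$ bijectively to the elements $b\in X_0$ with $\theta_b(j)=p$. Take the path from $S_a$ to $S_b$ for each matched pair.
- If $j=0$, take the path from $S_p$ to $\emptyset$ when $p\in X_1$, the path from $\emptyset$ to $S_p$ when $p\in X_0$, and no path otherwise.

In both cases, for $a\in X_0\cup X_1$,
$$S_a\text{ is an end of a path in }\mathcal P(j,p)\iff p=\theta_a(j). \tag{3}$$

*Separability.* The points with $v_\tau=j$ whose pattern is an end of a given edge form a union of rods in the direction of that edge. Let $\mathcal F_\epsilon(p)$ be the family of all these rods, over all $j$ and all $\epsilon$-edges of paths in $\mathcal P(j,p)$. We claim that it is separable.

Take at least two of its rods, and for each fix an edge and a path that produced it. If their values of $j$ differ, then $\tau$ splits them. Otherwise there are three cases.

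1. All come from one edge of one path. Then they are parallel, so some coordinate splits them.
2. They come from several edges of one path. Consider the edge immediately after the earliest of these. It is not an $\epsilon$-edge, and its direction is used nowhere else on the path. This direction splits the rods.
3. They come from several paths, so $j\ne0$. One of $\gamma,\gamma'$ is the direction of no $\epsilon$-edge in these paths. If this coordinate does not split the rods, then either all the chosen edges precede its addition or all follow it. If they precede it, the patterns on each rod meet $I_1$ in the set $B_a$ of the corresponding path. Different paths have different $a$, so a coordinate in $I_1$ splits the rods. If they follow it, the same argument applies to $I_0$ and $B_b$.

This proves the claim.

*The schedules.* Apply Lemma 3 to each $\mathcal F_\epsilon(p)$, assigning the zero function to every rod. Combine the results over $p$ by Lemma 2 with $\mu=0$. With $M=7(15R)^d$, we obtain a schedule $P'_\epsilon$ whose output at $v$ is
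$$\{Mp:\text{the pattern of }v\text{ lies on an }\epsilon\text{-edge of a path in }\mathcal P(v_\tau,p)\}.$$
No pattern on an $\epsilon$-edge contains $\varphi_\epsilon$. Thus this output is empty unless $v_{\varphi_\epsilon}=0$.

For each $a\in X_\epsilon$, now take all rods in direction $\tau$ with pattern $S_a$, and assign them the function $M\theta_a(v_\tau)$. These rods are parallel, and they lie in slices with $v_{\varphi_\epsilon}\ne0$. Apply Lemma 3 to the rods in each such slice. Let $P_\epsilon$ be obtained by branching on $\varphi_\epsilon$, with $P'_\epsilon$ used for the zero slice. Since $|\theta_a(v_\tau)|<RQ$ and $Q\le2^d$, its radius is $R^{O(d)}$.

By (3), the new rods supply exactly the path ends $S_a$, $a\in X_\epsilon$, that the $\epsilon$-edges miss. The only path end that can still be missed is $\emptyset$ with $j=0$, and this corresponds to the single point $v=0$. So for $v\ne0$ both schedules have the output
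$$\{Mp:\text{the pattern of }v\text{ is a vertex of a path in }\mathcal P(v_\tau,p)\}.$$
For $j=0$, the vertex $\emptyset$ is covered by a 1-edge when $p\in X_1$ and by a 0-edge when $p\in X_0$. Hence the output of $P_\epsilon$ at $0$ is $\{Mp:p\in X_\epsilon\}$. ∎

### 3.3 Functions of a Sum

We next sweep the exceptional point of Lemma 5 across a box. The unwanted output at the other points is arranged to be the same in every run.

**Lemma 6.** *Suppose that either (a) $R=2$ and $d\ge1$, or (b) $R\ge4$ and $d\ge d_0(R)$. Then there are different nonempty sets $Z_0,Z_1$ and a number $\rho_*=R^{O(d)}$ such that every $F:[R]^{d+1}\to\{0,1\}$ has a schedule on $[R]^{d+1}$ with radius at most $\rho_*$ and output $Z_{F(v)}$.*

*Proof.* Write $v=(y,e)$ with $y\in[R]^d$. Put $K=(2R)^d$ and $\iota(y)=\sum_{i=1}^d y_i(2R)^{i-1}$. The linear function $\iota$ is injective on $D_{R,d}$ and has absolute value less than $K$ there.

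(a) For $a\in[2]^d$, the function $e\mapsto F(a,e)$ is affine on $\{0,1\}$. Let the schedule with index $\iota(a)$ have one event, consisting of this function and the cylinder $\{y=a\}$. Lemma 2 with $\mu=\iota(y)$ gives the output $\{F(v)\}$.

(b) Take $P_0,P_1$ from Lemma 5, with radius at most $\rho$ and outputs $Y_0,Y_1$ at the origin. For $u\in D_{R,d}\setminus\{0\}$, let $J(\iota(u))$ be their common output at $u$. Put $J(n)=\emptyset$ for all other nonzero integers $n$.

For each integer $n$ with $|n|\le2K$, we construct a schedule $T_n$ on $[R]^{d+1}$, of radius at most $\rho'=15R\rho$, whose output is
$$\begin{cases}Y_{F(y,e)}&\text{if }n+\iota(y)=0,\\ J(n+\iota(y))&\text{otherwise.}\end{cases} \tag{4}$$

Suppose first that $n=-\iota(a)$ for some $a\in[R]^d$. For each $j\in[R]$, replace every event $(\lambda,C)$ of $P_{F(a,j)}$ by
$$\bigl(\lambda(y-a),\ \{(y,e):y-a\in C,\ e=j\}\bigr).$$
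This preserves both the cylinder property and (2). Branching on $e$ gives (4), because $n+\iota(y)=\iota(y-a)$.

For any other $n$, the number $n+\iota(y)$ is never zero. In this case use the events
$$\bigl(p,\ \{(y,e):p\in J(n+\iota(y))\}\bigr),\qquad p=-\rho,\dots,\rho.$$
Their sets are independent of $e$, and their gaps are zero.

Combine the $T_n$ by Lemma 2 with $\mu=-\iota(y)$. For each $y$, the numbers $n+\iota(y)$ include all integers between $-K$ and $K$. The output is therefore $Z_{F(v)}$, where
$$Z_\epsilon=Y_\epsilon\cup\bigcup_{n\ne0}\bigl(J(n)+7\rho'n\bigr).$$
These sets do not depend on $F$, and they differ because $Z_\epsilon\cap[-\rho,\rho]=Y_\epsilon$. The radius is at most $22K\rho'=R^{O(d)}$. ∎

**Theorem 1.** *For every $N\ge3$ there are different binary words $W_0,W_1$ of a common length*
$$L(N)=2^{O(\log^4N\,(\log\log N)^2)}\le 2^{O(\log^5N)}$$
*such that every $f:\{0,\dots,N\}\to\{0,1\}$ has a word program whose value is $W_{f(z_1+\dots+z_N)}$ for all $z\in\{0,1\}^N$.*

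*Proof.* Let $H(m,s,\Lambda)$ be the following assertion.

> There are different words $A_0,A_1$, of a common length at most $\Lambda$, with this property. For any $s$ sets of at most $2^m$ variables each, with sums $\sigma_1,\dots,\sigma_s$, and any Boolean function $F$ of these sums, some word program has the value $A_{F(\sigma_1,\dots,\sigma_s)}$.

Empty sets are allowed. A single instruction shows that $H(0,1,1)$ holds. We claim that
$$H(m,d,\Lambda)\ \Longrightarrow\ H(m,d+1,R^{O(d)}\Lambda) \tag{5}$$
in two cases: when $m=0$ and $R=2$, and when $R=N+1$ and $d\ge d_0(R)$.

In both cases the vector $\sigma$ of $d+1$ sums lies in $[R]^{d+1}$. Extend $F$ to this box, and take its schedule $(\lambda_i,C_i)_{i=1}^r$ from Lemma 6. Let $g_1,\dots,g_{r-1}$ be the gaps, and put $g_0=4\rho_*+\lambda_1$ and $g_r=4\rho_*-\lambda_r$. These two functions also satisfy (2). Writing $\chi_i$ for the indicator of $C_i$, consider the word
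$$A_0^{g_0(\sigma)}A_{\chi_1(\sigma)}A_0^{g_1(\sigma)}\cdots A_{\chi_r(\sigma)}A_0^{g_r(\sigma)}. \tag{6}$$
It is the characteristic word of $Z_{F(\sigma)}$ on the interval $[-4\rho_*,4\rho_*]$, with 0 replaced by $A_0$ and 1 by $A_1$. It is thus one of two fixed different words of length $(8\rho_*+1)|A_0|$, selected by $F(\sigma)$.

It remains to write (6) as a word program. Each $\chi_i$ depends on only $d$ of the sums, so $A_{\chi_i(\sigma)}$ has a program by hypothesis.

Each exponent $g=g_i(\sigma)$ is an affine function of $z$. Let $g_-$ and $g_+$ be its minimum and maximum on $\{0,1\}^N$. Then $g$ equals $g_-$ plus a sum of $g_+-g_-$ literals, with repetitions allowed. By (2), we have $g_+-g_-\le g_-$. Hence $A_0^g$ is a product of $g_-$ factors, each of the form $A_0$ or $A_0^{1+\xi}$ for a literal $\xi$.

A constant factor is written bit by bit. For $A_0^{1+\xi}$, use $|A_0|$ instructions. The $j$-th writes the $j$-th bit of $A_0$ if $\xi=0$, and the $j$-th pair of bits of $A_0A_0$ if $\xi=1$. This proves (5).

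Now put $s=d_0(N+1)$. The first case of (5) gives $H(0,s,2^{O(s^2)})$. From $H(m,s,\Lambda)$, applying the second case $s$ times gives $H(m,2s,N^{O(s^2)}\Lambda)$. This implies $H(m+1,s,N^{O(s^2)}\Lambda)$, because every set of at most $2^{m+1}$ variables splits into two sets of at most $2^m$.

After $\lceil\log N\rceil$ such rounds, one set may contain all the variables. The length is then $2^{O(s^2\log^2N)}$, and $s=O(\log N\log\log N)$. ∎

**Corollary 1.** *Let $\kappa\ge1$, $N\ge3$ and $f:\{0,\dots,N\}\to\{0,1\}$. There are morphisms $h_z\in\mathcal M_{36\kappa}$ for $z\in\{0,1\}^\kappa$, and inputs $x(c)$ of length at most $L(N)$ for the nonnegative integer vectors $c=(c_1,\dots,c_\kappa)$ with $\sum_i c_i\le N$, such that*
$$h_z(x(c))=W_{f(\langle c,z\rangle)}.$$
*The map $c\mapsto x(c)$ has circuits of size $(\kappa NL(N))^{O(1)}$.*

*Proof.* Use the alphabet $\{1,\dots,\kappa\}\times U\times U$, and put $h_z(i,u_0,u_1)=u_{z_i}$. In the program of Theorem 1, rename $c_i$ of the $N$ variables as $z_i$, for each $i$. Set the other variables to zero by replacing their instructions with $(1,u_0,u_0)$. The resulting sequence of instructions is $x(c)$. Every instruction writes at least one bit, so $|x(c)|\le L(N)$. The original program can be built into the circuit. ∎

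*Remark.* Polynomial length in Theorem 1 would have consequences for a separate problem. The number of occurrences of a word of length $j$ as a subsequence of a program's value is a polynomial of degree at most $j$ in $z$. If $f$ is parity and $j<N$, this polynomial depends only on the parity and so is constant. Thus $W_0$ and $W_1$ have the same multiset of subsequences of length $N-1$. The best published upper bound that we know on the length of such a pair is $2^{O(\log^2N)}$ [6]; see also [1].

## 4 Identifying One-State Transducers

We use the following instance of LWE. For large $n$, let $q$ be the least prime with $q\ge n^2$, and put
$$m=\lceil3(n+1)\log q\rceil,\qquad \alpha=\frac1{n\log^2n}.$$
Choose $A\in\mathbb Z_q^{m\times n}$ and $s\in\mathbb Z_q^n$ uniformly. Obtain the entries of $e\in\mathbb Z^m$ by rounding independent centered normal variables of standard deviation $\alpha q/\sqrt{2\pi}$. Let $\mathrm{lwe}(n)$ be the least size of a randomized circuit that distinguishes $(A,As+e)$ from a uniform pair with advantage at least $1/5$.

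These parameters satisfy $\alpha q>2\sqrt n$. By Regev's reductions [16], a quasi-polynomial bound on $\mathrm{lwe}(n)$ would give quantum circuits of quasi-polynomial size that approximate the shortest independent vectors problem within $\tilde O(n^2)$ on every $n$-dimensional lattice. This is evidence for the assumptions below and is not used in the proofs.

**Theorem 2.** *There are $k_n=\Theta(n\log n)$ and $\ell_n=2^{O(\log^5n)}$ such that*
$$\mathrm{lwe}(n)\le\bigl(n\,\ell_n\,t(k_n,\ell_n)\bigr)^{O(1)}. \tag{7}$$
*Consequently:*

1. *If $\mathrm{lwe}(n)$ is not quasi-polynomial, then $\mathcal M$ is not quasi-polynomial time identifiable in the limit from positive data in the sense of Yokomori.*
2. *If $\mathrm{lwe}(n)=2^{\Omega(n^\beta)}$ for a constant $0<\beta\le1$, then for some $\ell(k)=2^{O(\log^5k)}$,*
$$2^{\Omega((k/\log k)^\beta)}\le t(k,\ell(k))\le2^{O(k)}.$$

*Proof.* Put $\kappa=(n+1)\lceil\log q\rceil$, $N=\kappa q$, $k_n=36\kappa$ and $\ell_n=L(N)$. Apply Corollary 1 to the function with $f(\sigma)=1$ exactly when $q/4<(\sigma\bmod q)<3q/4$.

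Given a pair $(A,b)$, generate an example as follows. Choose $r\in\{0,1\}^m$ and a bit $\epsilon$ uniformly, and form Regev's ciphertext
$$u=\bigl(r^{\mathsf T}A,\ \langle r,b\rangle+\epsilon\lfloor q/2\rfloor\bigr)\in\mathbb Z_q^{n+1}.$$
Let $c_{ij}=2^ju_i\bmod q$ for $1\le i\le n+1$ and $0\le j<\lceil\log q\rceil$. These numbers sum to at most $N$. The example is $(x(c),W_\epsilon)$.

The distinguisher gives independent examples of this kind to a $(k_n,\ell_n)$-predictor of least size. It accepts if the predictor finds the output of one more example from its input. Its size is bounded by the right side of (7).

Suppose that $b=As+e$. For large $n$ we have $\mathbb E|e_i|\le\alpha q$. By Markov's inequality, $\sum_i|e_i|<q/8$ except with probability at most $8m\alpha=o(1)$. Fix $A,s,e$ satisfying this bound, and let $z$ list the binary digits of the entries of $(-s,1)\in\mathbb Z_q^{n+1}$. For every $r$ and $\epsilon$,
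$$\langle c,z\rangle\equiv\langle r,e\rangle+\epsilon\lfloor q/2\rfloor\pmod q,$$
so $f(\langle c,z\rangle)=\epsilon$. All generated examples are therefore correct examples of $h_z$, and they are independent and identically distributed. The distinguisher accepts with probability at least $3/4-o(1)$.

Suppose instead that $(A,b)$ is uniform. The maps $r\mapsto(r^{\mathsf T}A,\langle r,b\rangle)$ form a universal hash family. The leftover hash lemma [10] says that $(A,b,r^{\mathsf T}A,\langle r,b\rangle)$ is within statistical distance $\frac12\sqrt{q^{n+1}/2^m}=o(1)$ of uniform. The training examples depend only on $(A,b)$ and independent random choices. Up to distance $o(1)$, the last bit $\epsilon$ is thus independent of everything the predictor sees. Since $W_0\ne W_1$, the distinguisher accepts with probability at most $1/2+o(1)$.

The advantage exceeds $1/5$ for large $n$, which proves (7). Statement 1 follows from Lemma 1. For statement 2, apply (7) with the largest $n$ such that $k_n\le k$, and use (1) for the upper bound. ∎

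By Lemma 1, the lower bound in statement 2 also applies to the product of the number of implicit errors and the running time of any identification algorithm.

The last two results need no hardness assumption. Recall that $\mathrm{ACC}^0$ consists of the functions computed by circuits of polynomial size and constant depth, with NOT gates and unbounded fan-in AND, OR and modular counting gates for a fixed modulus. Predictors for Boolean concepts are defined as in Section 2.

**Theorem 3.** *Suppose that $t(k,\ell)$ is quasi-polynomial in $k\ell$. Let $E_n:\{0,1\}^n\times\{0,1\}^n\to\{0,1\}$ be a family in $\mathrm{ACC}^0$. Then the concept class $\{E_n(r,\cdot):r\in\{0,1\}^n\}$ has predictors of quasi-polynomial size that work under every distribution.*

*Proof.* By the theorem of Beigel and Tarui [2], $E_n$ is a function $f$ of the number of true members in a list of $N$ conjunctions of literals, with $N$ quasi-polynomial in $n$. Write the $i$-th conjunction as $z_i(r)c_i(u)$ by separating the literals of the two arguments. Corollary 1 with $\kappa=N$ gives
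$$h_{z(r)}(x(c(u)))=W_{E_n(r,u)}.$$
Translate each labeled example $(u,\epsilon)$ into $(x(c(u)),W_\epsilon)$, run a $(36N,L(N))$-predictor, and answer 1 exactly when it returns $W_1$. All sizes are quasi-polynomial in $n$. ∎

DNF formulas of polynomial size form such a class, because a formula given by the incidence vectors of its terms can be evaluated in constant depth.

A *statistical query* asks for the expectation of a $[-1,1]$-valued function of a random example, up to an additive tolerance.

**Theorem 4.** *For every large $k$ there is a distribution on inputs of length $2^{O(\log^5k)}$ under which learning $\mathcal M_k$ to error $1/4$ by statistical queries requires $2^{\Omega(k)}$ queries or tolerance $2^{-\Omega(k)}$.*

*Proof.* In Corollary 1, take $N=\kappa=\lfloor k/36\rfloor$, let $f$ be parity, and let $c$ be uniform in $\{0,1\}^\kappa$. A query about $(x(c),h_z(x(c)))$ is a query about $(c,\langle c,z\rangle\bmod2)$. A hypothesis for $h_z$ gives one for this parity with no greater error. Learning parities of $\kappa$ uniform bits to error $1/4$ requires $2^{\Omega(\kappa)}$ queries or tolerance $2^{-\Omega(\kappa)}$ [3]. ∎

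The construction has two limitations. The sets in Lemma 4 are found by counting, which is why the reductions and the LWE assumptions concern circuits rather than uniform algorithms. Also, the morphisms $h_z$ are not injective, so our results do not decide whether injective morphisms are identifiable in quasi-polynomial time.
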